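\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cA}{\mathcal{A}}
\begin{document}

\begin{center}
{\large\bf Convergence and Sharp Iteration Complexity of Dual Coordinate Ascent for Convex Quadratic Optimization Problems}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\footnotesize\noindent{\bf Abstract:}
Li, Wu, Lu, Deng and Fang solve convex separable quadratic programs with $m$ quadratic constraints by exact dual coordinate ascent. Under Slater's condition and a nondegeneracy condition, they show that the limit points of the multipliers are optimal. We remove both conditions, as well as separability, and prove that the whole primal sequence converges on feasible problems, although the multipliers may diverge exponentially. Slater's condition alone gives linear convergence. In general, at most $O(\epsilon^{-\min\{2^{d+1},\,2^m-1\}})$ iterates are farther than $\epsilon$ from the solution, where $d$ is the singularity degree of the constraints. Separable instances show that each of the two exponents is best possible.\par}

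\section{Introduction}\label{sec1}

This paper concerns the convex quadratic program
\begin{align*}
\min_{y\in\R^n}\ f(y)&=y^T\Delta y+\alpha^Ty\\
\text{s.t. } g_i(y)&=y^T\Theta_iy+\beta_i^Ty+\sigma_i\le0,\quad i=1,\dots,m,\tag{P}\label{P}\\
y&\in X,
\end{align*}
where $\Delta$ and $\Theta_i$ are symmetric and $X=\{y\mid a_j^Ty\le b_j,\ j=1,\dots,q\}$ is a nonempty polytope. We call \eqref{P} \emph{separable} if the matrices are diagonal and $X$ is a box. Our standing assumptions are these:
\begin{itemize}
\item Assumption 1: $\Delta$ is positive definite and each $\Theta_i$ is positive semidefinite.
\item Assumption 2: $\min_{y\in X}g_i(y)<0$ for each $i$ separately.
\end{itemize}
Assumption 2 makes each step of the algorithm well defined, and it can be arranged by preprocessing. If $\min_Xg_i>0$, the problem is infeasible. If $\min_Xg_i=0$, we delete the constraint, replace $X$ by the polytope of minimizers of $g_i$ (a box in the separable case), and repeat. Slater's condition is much stronger, since it asks for one point of $X$ at which all the $g_i$ are negative.

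For separable problems, Li et al.\ \cite{Li} maximize the dual function over one multiplier at a time, in cyclic order, and solve instances with a million variables. Their main result \cite[Theorem 3.4]{Li} is that every limit point of the multipliers is dual optimal and yields the primal solution. It gives no rate. It assumes Slater's condition and a condition (C1), by which every zero of $g_i$ has a coordinate that is neither at a bound nor stationary for $g_i$.

Part of this can be improved by general results on coordinate descent. Slater's condition makes the dual superlevel sets compact. The limit points are then optimal without (C1), by Grippo and Sciandrone \cite{GS}, and the dual values converge at rate $O(1/t)$, by Hong et al.\ \cite{Hong}. Much more is known for linear constraints, where the method goes back to Hildreth \cite{Hildreth}. There, Tseng and Bertsekas \cite{TB} proved primal convergence under very weak conditions, and Luo and Tseng \cite{LT} derived a linear rate from a dual error bound.

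For nonlinear constraints, the stronger results known to us concern other methods. Dykstra's algorithm attaches a vector multiplier to each constraint set and converges without a constraint qualification \cite{BD}. Rates for it and its variants, under regularity or growth conditions, are given by Necoara and Fercoq \cite{NF}, Wang and Pong \cite{WPong}, Pinto \cite{Pinto} and Park \cite{Park}. Yu and Neely \cite{YN} treat the dual gradient method when a multiplier exists, and obtain a linear rate under a dual growth assumption. In these methods the length of a dual step is controlled by the gain in the dual objective. Exact coordinate ascent for \eqref{P} lacks this property: its multipliers can grow exponentially even when a dual solution exists (Proposition \ref{ex3}).

In this paper we analyze the method of \cite{Li} without changing its steps. Let $d\le m-1$ be the singularity degree of the constraints, which is zero under Slater's condition. Theorem \ref{main} shows that infeasibility is certified in finitely many steps, and gives the following results for feasible problems.
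\begin{itemize}
\item The whole primal sequence converges to the solution.
\item If $d=0$, the convergence is linear. Neither (C1), strict complementarity nor uniqueness of the multiplier is needed.
\item At most $O(\epsilon^{-\min\{2^{d+1},\,2^m-1\}})$ iterates have primal error above $\epsilon$, uniformly over starting points with bounded dual gap.
\item If (C1) is kept only at the solution, the multipliers converge linearly exactly when a dual solution exists.
\end{itemize}
The exponent $2^m-1$ is attained for every $m\ge2$, and the exponent $2^{d+1}$ for every $d\ge1$. The main tool is a primal error bound whose constant does not depend on the size of the multipliers.

Sect.~\ref{sec2} develops the error bounds, and Sect.~\ref{sec3} applies them to the algorithm. Sect.~\ref{sec4} contains the worst-case instances.

\section{Convex quadratic optimization without Slater's condition}\label{sec2}

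We collect known facts in Subsection \ref{s21} and derive the bounds needed for the algorithm in Subsection \ref{s22}.

\subsection{Known results for problem \eqref{P}}\label{s21}

\begin{proposition}[Hoffman \cite{Hoffman}]\label{hof}
For every matrix $M$ there is $c_M>0$ such that $\dist(x,\{z\mid Mz\le h\})\le c_M\|[Mx-h]_+\|$ for all $x$ and all $h$ for which the set is nonempty.
\end{proposition}

\begin{proposition}[Theorems 21.1 and 28.2 in \cite{Rock}]\label{rock}
Let $P$ be a nonempty polytope and let $h_0,\dots,h_s:\R^n\to\R$ be convex.

{\rm(i)} If no point of $P$ makes $h_1,\dots,h_s$ all negative, then $\sum_{i=1}^sw_ih_i\ge0$ on $P$ for some nonzero $w\ge0$.

{\rm(ii)} Suppose some point of $P$ satisfies $h_i\le0$ for $i=1,\dots,s$, strictly when $h_i$ is not affine. Then, for some $w\ge0$,
\[
\min_P\Big(h_0+\sum_{i=1}^sw_ih_i\Big)=\min\{h_0(z)\mid z\in P,\ h_i(z)\le0,\ i=1,\dots,s\}.
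\]
\end{proposition}

Write $g=(g_1,\dots,g_m)^T$, and let $\mu>0$ be the least eigenvalue of $\Delta$. For $\lambda\ge0$ put
\[
\ell(y,\lambda)=f(y)+\lambda^Tg(y),\qquad L(\lambda)=\min_{y\in X}\ell(y,\lambda),\qquad H(\lambda)=\Delta+\sum_i\lambda_i\Theta_i.
\]
The minimizer $y(\lambda)$ is unique and continuous in $\lambda$, and $L$ is concave with gradient $g(y(\lambda))$. At $y=y(\lambda)$ there is $\eta\ge0$ with
\begin{equation}\label{kkt}
2H(\lambda)y+\alpha+\sum_i\lambda_i\beta_i+\sum_j\eta_ja_j=0,\qquad \eta_j(a_j^Ty-b_j)=0\ \text{ for all }j.
\end{equation}
Expanding $\ell(\cdot,\lambda)$ at $y$ gives
\begin{equation}\label{growth}
\ell(z,\lambda)\ge L(\lambda)+(z-y)^TH(\lambda)(z-y),\qquad z\in X.
\end{equation}
Define the \emph{residual} $r(\lambda)$ as the least $r\ge0$ such that $g_i(y)\le r$ for all $i$, and $|g_i(y)|\le r$ whenever $\lambda_i>0$. Checking each term separately, we get
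\begin{equation}\label{pair}
(w-\lambda)^Tg(y)\le r(\lambda)\|w-\lambda\|_1\qquad\text{for all }w\ge0.
\end{equation}

For the rest of this section, \eqref{P} is feasible, with solution $y^*$. Let $e(\lambda)=f(y^*)-L(\lambda)\ge0$ be the dual gap. Since $X$ is compact, the minimax theorem gives $\inf e=0$. Thus the set of dual solutions is $\Lambda^*=\{\lambda\ge0\mid e(\lambda)=0\}$, which may be empty.

Whenever \eqref{P} is feasible, we translate the variables and subtract a constant from $f$ so that
\[
y^*=0,\qquad f(y^*)=0.
\]
Then $\sigma_i\le0$ and $b_j\ge0$, and the active sets are $\cI=\{i\mid\sigma_i=0\}$ and $\cA=\{j\mid b_j=0\}$. When $\lambda$ is understood we write $y,H,r,e$. Taking $z=0$ in \eqref{growth} gives
\begin{equation}\label{gap}
\mu\|y\|^2\le y^THy+\sum_i\lambda_i|\sigma_i|\le e.
\end{equation}
Fix $E>0$ and let $\Omega=\{\lambda\ge0\mid e(\lambda)\le E\}$. This set may be unbounded. The letters $C,c$ denote positive constants that depend only on the data and $E$, and may change from line to line. Note that $\|y\|$ and $r$ are bounded, because $X$ is compact.

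The \emph{singularity degree} $d$ is defined by facial reduction \cite{BW,WPang}. Start from $J_0=\{i\mid\Theta_i=0\}$. Given $J_k$, let
\[
P_k=\{z\in X\mid g_i(z)\le0,\ i\in J_k\}.
\]
If some point of $P_k$ has $g_i<0$ for all $i\notin J_k$, stop and put $d=k$. Otherwise obtain $J_{k+1}$ by adding to $J_k$ the supports of all $w\ge0$ that vanish on $J_k$ and satisfy $w^Tg\ge0$ on $P_k$. By Proposition \ref{rock}(i) at least one index is added, so the process stops. In particular, $d=0$ means that some feasible point satisfies all the nonaffine constraints strictly. Put
\[
\tau_k=\tau_k(\lambda)=r+\sum_{i\in J_k}\|\Theta_iy\|,\qquad\text{so that }\tau_0=r.
\]
The next estimate is the mechanism behind the H\"older error bound of Wang and Pang \cite{WPang}; see also Sturm \cite{Sturm}. We prove the form we need.

\begin{proposition}\label{fr}
For $0\le k<d$ and $\lambda\ge0$, we have $\tau_{k+1}\le C\sqrt{\tau_k}$.
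\end{proposition}
\begin{proof}
We show at the same time, by induction, that
\begin{equation}\label{poly}
P_k=\{z\in X\mid\Theta_iz=0,\ \beta_i^Tz+\sigma_i\le0,\ i\in J_k\}.
\end{equation}
This is clear for $k=0$. Suppose it holds for some $k<d$. Adding finitely many of the vectors in the definition of $J_{k+1}$, we find $w\ge0$ with support $J_{k+1}\setminus J_k$ and $w^Tg\ge0$ on $P_k$. The origin is feasible, so it minimizes $w^Tg$ over $P_k$, with value zero. Hence $\sum_iw_i\beta_i^Tz\ge0$ on $P_k$, and
\begin{equation}\label{cert}
\sum_iw_iz^T\Theta_iz\le w^Tg(z),\qquad z\in P_k.
\end{equation}
The right side is nonpositive on $P_{k+1}$, which gives \eqref{poly} for $k+1$.

Since $\beta_i^Ty+\sigma_i\le g_i(y)\le r$, Proposition \ref{hof} and \eqref{poly} give $z\in P_k$ with $\|y-z\|\le C\tau_k$. Both sides of \eqref{cert} are Lipschitz on $X$, so $\sum_iw_iy^T\Theta_iy\le w^Tg(y)+C\tau_k\le C\tau_k$. The claim follows because $\|\Theta_iy\|^2\le\|\Theta_i\|\,y^T\Theta_iy$ and $\tau_k$ is bounded.
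\end{proof}

\subsection{The error bounds for problem \eqref{P}}\label{s22}

The bound of \cite{WPang} estimates the distance to the feasible set. We need the distance to the optimal solution, and we show that it obeys a bound with the same exponent on all of $\Omega$. For $d=0$, the next two propositions are close to the local KKT error bounds of Hager and Gowda \cite{HG}, which presuppose a multiplier.

\begin{proposition}\label{primal}
For all $\lambda\in\Omega$,
\begin{gather}
\lambda_i\le C\quad\text{for }i\notin J_d,\label{bdd}\\
\|y(\lambda)-y^*\|\le C\tau_d\le Cr^{1/2^d}.\label{peb}
\end{gather}
\end{proposition}
\begin{proof}
Write $J=J_d$, and take $\hat y\in P_d$ with $g_i(\hat y)<0$ for $i\notin J$. Then $-E\le L(\lambda)\le f(\hat y)+\sum_{i\notin J}\lambda_ig_i(\hat y)$, which gives \eqref{bdd}. The second inequality in \eqref{peb} follows from Proposition \ref{fr}.

Suppose the first inequality in \eqref{peb} fails. Then there are $\lambda^\nu\in\Omega$ such that $y^\nu=y(\lambda^\nu)$ satisfies $\|y^\nu\|>\nu\tau_d(\lambda^\nu)$. In particular $\tau_d(\lambda^\nu)\to0$. Choose $\eta^\nu$ as in \eqref{kkt}. Passing to a subsequence, we may assume that $y^\nu\to\bar y$, that $\lambda_i^\nu\to\bar\lambda_i$ for $i\notin J$, and that $\lambda^\nu$ and $\eta^\nu$ have fixed supports $S$ and $S'$. Let $V$ be the sum of the ranges of the $\Theta_i$, $i\in J$. Then $\bar y$ is feasible, and
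\[
\bar y\perp V,\qquad g_i(\bar y)=0\ \ (i\in S),\qquad a_j^T\bar y=b_j\ \ (j\in S').
\]

We first show that $\bar y=0$. The cone
\[
Q=V+\operatorname{cone}\big(\{\beta_i\mid i\in S\cap J\}\cup\{a_j\mid j\in S'\}\big)
\]
is finitely generated, hence closed. By \eqref{kkt} it contains the vectors $-\nabla f(y^\nu)-\sum_{i\in S\setminus J}\lambda_i^\nu\nabla g_i(y^\nu)$. Therefore
\[
-\nabla f(\bar y)-\sum_{i\in S\setminus J}\bar\lambda_i\nabla g_i(\bar y)\in Q.
\]
Every $v\in Q$ has $v^T\bar y\ge0$, because $\beta_i^T\bar y=-\sigma_i\ge0$ for $i\in S\cap J$ and $a_j^T\bar y=b_j\ge0$ for $j\in S'$. By convexity, $\nabla g_i(\bar y)^T\bar y\ge g_i(\bar y)-g_i(0)\ge0$ for $i\in S$. It follows that $f(\bar y)-f(0)\le\nabla f(\bar y)^T\bar y\le0$. The solution is unique, so $\bar y=0$. Consequently $S\subseteq\cI$ and $S'\subseteq\cA$.

Now let $W$ be the subspace spanned by $V$, the $\beta_i$ with $i\in S$, and the $a_j$ with $j\in S'$. Let $\Pi$ be the orthogonal projection onto $W$. The matrices $B_\nu=\Delta+\sum_{i\notin J}\lambda_i^\nu\Theta_i$ are bounded by \eqref{bdd}, and $\alpha+2B_\nu y^\nu\in W$ by \eqref{kkt}. Letting $\nu\to\infty$ gives $\alpha\in W$. Hence $B_\nu y^\nu\in W$ for every $\nu$. Moreover,
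\begin{align*}
\|\Theta_iy^\nu\|&\le\tau_d(\lambda^\nu)&&(i\in J),\\
|\beta_i^Ty^\nu|&\le\tau_d(\lambda^\nu)+C\|y^\nu\|^2&&(i\in S),\\
a_j^Ty^\nu&=0&&(j\in S').
\end{align*}
These relations bound the inner products of $y^\nu$ with a fixed spanning set of $W$, so $\|\Pi y^\nu\|\le C(\tau_d(\lambda^\nu)+\|y^\nu\|^2)$. Thus
\[
\mu\|y^\nu\|^2\le(y^\nu)^TB_\nu y^\nu=(\Pi y^\nu)^TB_\nu y^\nu\le C\|y^\nu\|^2\big(1/\nu+\|y^\nu\|\big).
\]
This is impossible for large $\nu$, since $y^\nu\ne0$ and $y^\nu\to0$.
\end{proof}

By \eqref{peb} we can fix $r_0>0$ with the following property: if $\lambda\in\Omega$ and $r\le r_0$, then $\lambda$ is supported in $\cI$, and the vector $\eta$ in \eqref{kkt} is supported in $\cA$. To bound the dual gap, we use the closed convex cone
\[
K=\{w\ge0\mid w^Tg\ge0\text{ on }X\}.
\]

\begin{proposition}\label{dual}
Let $\lambda\in\Omega$ and $r\le r_0$. Then
\begin{gather}
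\dist(\lambda,K)\le C\big(1+\sqrt{\|\lambda\|e}\big),\label{distK}\\
e\le C\big(r^{1/2^d}+\|\lambda\|r^2\big).\label{deb}
\end{gather}
If $\Lambda^*\ne\emptyset$, then also
\begin{equation}\label{deb2}
\dist(\lambda,\Lambda^*)^2\le C\|H\|e,\qquad e\le C\|H\|r^2.
\end{equation}
\end{proposition}
\begin{proof}
For $v\in\R^n$, let $Z(v)$ be the set of pairs $(w,\zeta)\ge0$, supported in $\cI$ and $\cA$ respectively, with $v+\sum_iw_i\beta_i+\sum_j\zeta_ja_j=0$. For such a pair and $z\in X$,
\[
v^Tz+w^Tg(z)\ge-\sum_j\zeta_ja_j^Tz\ge0.
\]
So $w\in K$ if $v=0$, and $w\in\Lambda^*$ if $v=\alpha$. The set $Z(0)$ contains zero. If $\Lambda^*\neq\emptyset$, then \eqref{gap} and \eqref{kkt}, applied at a point of $\Lambda^*$, show that $Z(\alpha)\ne\emptyset$.

By \eqref{kkt}, $(\lambda,\eta)\in Z(\alpha+2Hy)$. By \eqref{gap},
\[
\|Hy\|^2\le\|H\|\,y^THy\le\|H\|e\le C(1+\|\lambda\|e).
\]
Proposition \ref{hof}, applied to $Z(0)$ and $Z(\alpha)$, now gives \eqref{distK} and the first inequality in \eqref{deb2}.

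Let $w$ be the point of $K$ nearest to $\lambda$. By \eqref{pair} and \eqref{distK},
\[
e=-f(y)-\lambda^Tg(y)\le C\|y\|+(w-\lambda)^Tg(y)\le C\|y\|+Cr+Cr\sqrt{\|\lambda\|e}.
\]
The last term is at most $e/2+C\|\lambda\|r^2$, so \eqref{deb} follows from \eqref{peb}. Finally, let $w$ be the point of $\Lambda^*$ nearest to $\lambda$. Then $0\le\ell(y,w)=-e+(w-\lambda)^Tg(y)$. Hence $e\le Cr\sqrt{\|H\|e}$, which completes \eqref{deb2}.
\end{proof}

The term $\|\lambda\|r^2$ in \eqref{deb} is troublesome when the multipliers grow quickly. When $d$ is as large as possible, we show that this term matters only where the primal error is unusually small.

\begin{proposition}\label{alt}
We have $d\le m-1$. If $d=m-1\ge1$, then every $\lambda\in\Omega$ satisfies at least one of
\begin{equation}\label{either}
\|y\|\le Cr^{1/2^{d-1}},\qquad e\le Cr^{1/2^d}.
\end{equation}
\end{proposition}
\begin{proof}
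We may assume $d\ge1$. Let $I$ be the union of the supports of the vectors in $K$. We claim that $J_1=J_0\cup I$. If $w\in K$, then $w^Tg\ge0$ still holds on $P_0$ after the entries of $w$ in $J_0$ are set to zero. Conversely, let $w\ge0$ vanish on $J_0$ and satisfy $w^Tg\ge0$ on $P_0$. Apply Proposition \ref{rock}(ii) on $X$, with objective $w^Tg$ and the affine constraints indexed by $J_0$. It supplies entries in $J_0$ that complete $w$ to a vector of $K$. This proves the claim, and shows that $K\ne\{0\}$.

By Assumption 2, every nonzero vector of $K$ has at least two positive entries. Therefore
\[
m\ge|J_d|\ge|J_1|+d-1\ge|I|+d-1\ge d+1.
\]

Now let $d=m-1$. Then $J_1=I$ has two elements, and it is the support of every nonzero vector of $K$. The unit vectors of $K$ form a compact set, so $w_i\ge c\|w\|$ for all $w\in K$ and $i\in J_1$.

If $r>r_0$, the second inequality in \eqref{either} holds because $e\le E$. Let $r\le r_0$ and $i\in J_1$. By \eqref{distK}, $\lambda_i\ge c\|\lambda\|-C(1+\sqrt{\|\lambda\|})$, and hence $\|\lambda\|\le C(1+\lambda_i)$. By \eqref{gap}, $(1+\lambda_i)\|\Theta_iy\|^2\le Ce$. So $s=\sum_{i\in J_1}\|\Theta_iy\|$ satisfies
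\[
\|\lambda\|s^2\le Ce.
\]
If $s>Mr$ for a constant $M$, then $\|\lambda\|r^2\le Ce/M^2$. Fix $M$ so large that, in this case, the last term of \eqref{deb} contributes at most $e/2$. This gives the second inequality in \eqref{either}. If $s\le Mr$, then $\tau_1\le(1+M)r$, and Propositions \ref{fr} and \ref{primal} give $\|y\|\le C\tau_1^{1/2^{d-1}}\le Cr^{1/2^{d-1}}$.
\end{proof}

\section{Dual coordinate ascent with multiple convex quadratic constraints}\label{sec3}

We study the Main Algorithm of \cite{Li}, allowing any starting point. As in the convergence theorem of \cite{Li}, the subproblems are solved exactly and the iteration is not stopped.

\medskip
\noindent{\bf Algorithm.} Choose $\lambda^0\ge0$ and put $y^0=y(\lambda^0)$. For $t=1,2,\dots$:
\begin{enumerate}
\item Take $i\in\{1,\dots,m\}$ with $i\equiv t\pmod m$.
\item Obtain $\lambda^t$ from $\lambda^{t-1}$ by maximizing $L$ over $\lambda_i\ge0$.
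\item Put $y^t=y(\lambda^t)$.
\end{enumerate}

By Assumption 2, $L\to-\infty$ as $\lambda_i\to\infty$. The maximizers in Step 2 therefore form a nonempty compact interval. They are characterized by
\begin{equation}\label{step}
g_i(y^t)\le0,\qquad\lambda_i^tg_i(y^t)=0.
\end{equation}
Any maximizer may be chosen. The \emph{nearest-point rule} chooses the one closest to $\lambda_i^{t-1}$; it holds automatically when the maximizer is unique. Write $r_t=r(\lambda^t)$ and $\delta_t=L(\lambda^t)-L(\lambda^{t-1})$. If \eqref{P} is feasible, write $e_t=e(\lambda^t)$ and take $E\ge e_0$, so that all $\lambda^t$ lie in $\Omega$. Let $G>0$ be a common Lipschitz constant of the $g_i$ on $X$, and put $\kappa=mG^2/\mu$.

\begin{proposition}\label{ascent}
The iterates satisfy
\begin{align}
(y^t-y^{t-1})^TH(\lambda^{t-1})(y^t-y^{t-1})&\le\delta_t&&(t\ge1),\label{asc}\\
r_t^2&\le\kappa\big(L(\lambda^t)-L(\lambda^{t-m})\big)&&(t\ge m).\label{res}
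\end{align}
If \eqref{P} is feasible, then $r_t\to0$ and $y^t\to y^*$.
\end{proposition}
\begin{proof}
We have $\delta_t=\ell(y^t,\lambda^{t-1})-L(\lambda^{t-1})+(\lambda_i^t-\lambda_i^{t-1})g_i(y^t)$. The last term is nonnegative by \eqref{step}, so \eqref{growth} gives \eqref{asc}.

Let $t\ge m$. Each index $i$ was last updated at some step $s$ with $t-m<s\le t$. Then $\lambda_i^t=\lambda_i^s$, and by \eqref{asc} and the Cauchy--Schwarz inequality,
\[
|g_i(y^t)-g_i(y^s)|^2\le mG^2\sum_{k=s+1}^t\|y^k-y^{k-1}\|^2\le\kappa\big(L(\lambda^t)-L(\lambda^{t-m})\big).
\]
With \eqref{step} at step $s$, this gives \eqref{res}. If \eqref{P} is feasible, $L(\lambda^t)$ is nondecreasing and bounded above. So $r_t\to0$, and $y^t\to y^*$ by \eqref{peb}.
\end{proof}

The next two propositions control the dual steps.

\begin{proposition}\label{near}
Let \eqref{P} be feasible with $d=0$, and use the nearest-point rule. Let step $t$ change $\lambda_i$ by $s=\lambda_i^t-\lambda_i^{t-1}$. If $e_{t-1}$ is sufficiently small, and if $s<0$ or $\Theta_i=0$, then $|s|\le C\sqrt{e_{t-1}}$.
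\end{proposition}
\begin{proof}
If $\sigma_i<0$, then \eqref{gap} bounds both $\lambda_i^{t-1}$ and $\lambda_i^t$ by $e_{t-1}/|\sigma_i|$. So let $\sigma_i=0$ and $s\ne0$. Put $\lambda=\lambda^{t-1}$ and $\lambda'=(\lambda^{t-1}+\lambda^t)/2$, and let $(y,\eta)$ and $(y',\eta')$ be the corresponding solutions of \eqref{kkt}. By concavity $e(\lambda')\le e_{t-1}$, so $\|y\|,\|y'\|\le\sqrt{e_{t-1}/\mu}$. Hence $\eta$ and $\eta'$ are supported in $\cA$ when $e_{t-1}$ is small.

The rule gives $L(\lambda^t)>L(\lambda')$, so $sg_i(y')>0$ by concavity. Since $s<0$ or $\Theta_i=0$, it follows that $s\beta_i^Ty'>0$.

Fix a finite set of generators of the cone $\{z\mid a_j^Tz\le0,\ j\in\cA\}$. This cone contains $y'$, so $y'$ is a combination of some of the generators with positive coefficients. As $\sum_j\eta_j'a_j^Ty'=0$, each generator $z$ that occurs has $\sum_j\eta_j'a_j^Tz=0$. One of them has $s\beta_i^Tz>0$, and then $s\beta_i^Tz\ge c|s|$ by finiteness. Multiplying \eqref{kkt} at $\lambda$ and at $\lambda'$ by this $z$ and subtracting, we get
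\[
\tfrac12s\beta_i^Tz=2z^T\big(H(\lambda)y-H(\lambda')y'\big)+\sum_j\eta_ja_j^Tz\le C\sqrt{e_{t-1}}.
\]
Here the sum is nonpositive, and $H$ is bounded on $\Omega$ by \eqref{bdd}, because $d=0$.
\end{proof}

One part of the main theorem uses the following condition:
\begin{equation}\tag{C}\label{C}
\begin{gathered}
\text{for each }i\in\cI\text{ there is }z\in\R^n\text{ such that}\\
\nabla g_i(y^*)^Tz\ne0\text{ and }a_j^Tz=0\text{ for all }j\in\cA.
\end{gathered}
\end{equation}
For a box, it says that each active $g_i$ has a nonzero partial derivative at $y^*$ in a variable that is not at a bound. This is condition (C1) of \cite{Li}, imposed at the single point $y^*$.

\begin{proposition}\label{slow}
Let \eqref{P} be feasible and satisfy \eqref{C}. Then, for all large $t$,
\begin{equation}\label{inc}
\|\lambda^t-\lambda^{t-1}\|\le C\sqrt{(1+\|\lambda^{t-1}\|)\delta_t}.
\end{equation}
Consequently $\|\lambda^t\|=o(t)$, and $\{\lambda^t\}$ converges if $\sum_t\sqrt{\delta_t}<\infty$.
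\end{proposition}
\begin{proof}
Since $y^t\to0$, for large $t$ we have $\lambda_i^t=0$ for $i\notin\cI$, and the vectors $\eta$ are supported in $\cA$. Let step $t$ change $\lambda_i$ by $s$, where $i\in\cI$, and take $z$ from \eqref{C}. By \eqref{kkt}, $z$ is orthogonal to both $\nabla_y\ell(y^t,\lambda^t)$ and $\nabla_y\ell(y^{t-1},\lambda^{t-1})$. Subtracting gives
\[
s\,\nabla g_i(y^t)^Tz=-2z^TH(\lambda^{t-1})(y^t-y^{t-1}).
\]
For large $t$ we have $|\nabla g_i(y^t)^Tz|\ge c$. By \eqref{asc}, the right side is at most $2(z^TH(\lambda^{t-1})z)^{1/2}\delta_t^{1/2}$ in absolute value. This proves \eqref{inc}.

By concavity of the square root, \eqref{inc} implies
\[
\sqrt{1+\|\lambda^t\|}\le\sqrt{1+\|\lambda^{t-1}\|}+C\sqrt{\delta_t}.
\]
Since $\sum_t\delta_t<\infty$, we have $\sum_{k\le t}\sqrt{\delta_k}=o(\sqrt t)$, and so $\|\lambda^t\|=o(t)$. If $\sum_t\sqrt{\delta_t}<\infty$, then $\{\lambda^t\}$ is bounded, and its increments are summable by \eqref{inc}.
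\end{proof}

We can now prove the main theorem. Let $N(\epsilon)$ be the number of indices $t\ge0$ with $\|y^t-y^*\|>\epsilon$. In particular, an iterate within distance $\epsilon$ of $y^*$ appears after at most $N(\epsilon)$ steps.

\begin{theorem}\label{main}
Let Assumptions 1 and 2 hold. If \eqref{P} is infeasible, then $L(\lambda^t)$ grows at least linearly in $t$. It therefore exceeds $\max_Xf$ after finitely many steps, which certifies infeasibility. If \eqref{P} is feasible and $e_0\le E$, the following hold.
\begin{enumerate}
\item[\rm(a)] $y^t\to y^*$, and every limit point of $\{\lambda^t\}$ belongs to $\Lambda^*$.
\item[\rm(b)] Let $d=0$, as is the case under Slater's condition. There is $\gamma<1$ with
\[
e_{t+m}\le\gamma e_t\qquad\text{for all }t\ge0,
\]
and $\|y^t-y^*\|$ and $\dist(\lambda^t,\Lambda^*)$ tend to zero R-linearly. Under the nearest-point rule, $\sum_t\|\lambda^t-\lambda^{t-1}\|<\infty$, so $\{\lambda^t\}$ converges to a point of $\Lambda^*$.
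\item[\rm(c)] For $0<\epsilon\le1$,
\[
N(\epsilon)\le C\,\epsilon^{-\min\{2^{d+1},\,2^m-1\}}.
\]
\item[\rm(d)] Let \eqref{C} hold. If $\Lambda^*\ne\emptyset$, then $(y^t,\lambda^t)$ converges R-linearly. If $\Lambda^*=\emptyset$, then $\|\lambda^t\|\to\infty$, $\sum_t\sqrt{e_t}=\infty$, and
\[
e_t=O\big(t^{-1/(2^{d+1}-1)}\big),\qquad N(\epsilon)=O\big(\epsilon^{-(2^{d+1}-1)}\big).
\]
\end{enumerate}
The constants $\gamma$ and $C$ depend only on the data and $E$. The constants in {\rm(d)} may also depend on the sequence.
\end{theorem}
\begin{proof}
If \eqref{P} is infeasible, then $r_t\ge\rho:=\min_X\max_ig_i>0$. By \eqref{res}, $L(\lambda^t)\ge L(\lambda^0)+\lfloor t/m\rfloor\rho^2/\kappa$. A feasible problem has $L\le\max_Xf$, by weak duality.

Now let \eqref{P} be feasible. Put $p=2^{d+1}$, and $D_t=e_{t-m}-e_t$ for $t\ge m$. By \eqref{res} and telescoping,
\begin{equation}\label{tele}
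r_t^2\le\kappa D_t,\qquad\sum_{t\ge s+m}D_t\le me_s\quad(s\ge0).
\end{equation}

(a) Proposition \ref{ascent} gives $y^t\to y^*$ and $r_t\to0$. A limit point $\bar\lambda$ therefore has $y(\bar\lambda)=y^*$, and $g_i(y^*)=0$ whenever $\bar\lambda_i>0$. Thus $L(\bar\lambda)=f(y^*)$.

(b) The rate follows the error bound scheme of Luo and Tseng \cite{LT}, with primal increments in place of dual ones. Here $\Lambda^*\ne\emptyset$ by Proposition \ref{rock}(ii), and $H$ is bounded on $\Omega$ by \eqref{bdd}. So \eqref{deb2} gives $e\le Cr^2$ when $r\le r_0$. The same holds when $r>r_0$, because $e\le E$. Hence $e_{t+m}\le C\kappa(e_t-e_{t+m})$, and we take $\gamma=C\kappa/(1+C\kappa)$. The two R-linear rates follow from \eqref{gap} and \eqref{deb2}.

Under the nearest-point rule, Proposition \ref{near} shows that the multiplier of an affine constraint has absolutely summable increments. Every other multiplier has summable decreases and is bounded by \eqref{bdd}, so its increases are summable too.

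(c) Call $t\ge m$ \emph{bad} if $\|y^t\|>\epsilon$. By \eqref{peb} and \eqref{tele},
\begin{equation}\label{bad}
D_t\ge c\epsilon^p\qquad\text{for every bad }t.
\end{equation}
Therefore $N(\epsilon)\le m+C\epsilon^{-p}$. This proves (c) if $d\le m-2$, since then $p\le2^m-1$. If $m=1$, then $r_t=0$ for $t\ge1$, and $N(\epsilon)\le1$.

It remains to treat $d=m-1\ge1$, where the claimed exponent is $p-1$. A bad index satisfying the first inequality in \eqref{either} has $D_t\ge c\epsilon^{p/2}$. There are at most $C\epsilon^{-p/2}\le C\epsilon^{1-p}$ such indices. Every other bad index satisfies the second inequality in \eqref{either}. With \eqref{bad}, this gives
\[
D_t\ge c\max\{\epsilon,e_t\}^p.
\]
Put such an index in group $k\ge0$ if $2^k\epsilon\le\max\{\epsilon,e_t\}<2^{k+1}\epsilon$. Apply \eqref{tele} with $s$ the first index of group $k$. It shows that the group has at most
\[
m+\frac{m2^{k+1}\epsilon}{c(2^k\epsilon)^p}
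\]
members. At most $C(1+\log(1/\epsilon))$ groups are nonempty, because $e_t\le E$. Summing over them gives $N(\epsilon)\le C\epsilon^{1-p}$.

(d) Put $h_k=e_{km}$. By Propositions \ref{ascent} and \ref{slow}, $r_{km}\le r_0$ for large $k$, and $\|\lambda^{km}\|=o(k)$.

Suppose $\Lambda^*\ne\emptyset$. By \eqref{deb2} and \eqref{tele},
\begin{equation}\label{boot}
h_k\le C(1+\|\lambda^{km}\|)(h_{k-1}-h_k)\qquad\text{for large }k.
\end{equation}
The factor on the right is $o(k)$, so $h_{k-1}\ge(k/(k-1))^3h_k$ for large $k$. Hence $\delta_t\le e_{t-1}=O(t^{-3})$, and $\{\lambda^t\}$ converges by Proposition \ref{slow}. The factor in \eqref{boot} is therefore bounded, and $e_t\to0$ R-linearly. By \eqref{gap} and \eqref{inc}, $y^t$ and $\lambda^t$ converge R-linearly.

Suppose $\Lambda^*=\emptyset$. Then $\|\lambda^t\|\to\infty$ by (a). Proposition \ref{slow} gives $\sum_t\sqrt{\delta_t}=\infty$, so $\sum_t\sqrt{e_t}=\infty$. By \eqref{deb} and \eqref{tele},
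\[
h_k\le C(h_{k-1}-h_k)^{1/p}+o(k)(h_{k-1}-h_k).
\]
One of the two terms is at least $h_k/2$. So there are $c_1>0$ and $k_0\ge1$ with
\[
h_{k-1}-h_k\ge h_k\min\{c_1h_k^{p-1},\,1/(k-1)\}\qquad(k>k_0).
\]
Let $\theta=1/(p-1)\le1$, and choose $M$ with $c_1M^{p-1}\ge2$ and $h_{k_0}\le Mk_0^{-\theta}$. If $k>k_0$ and $h_k>Mk^{-\theta}$, then $c_1h_k^{p-1}>2/k\ge1/(k-1)$, and hence
\[
h_{k-1}\ge\frac{k}{k-1}h_k>M(k-1)^{-\theta}.
\]
By induction, $h_k\le Mk^{-\theta}$ for all $k\ge k_0$. Thus $e_t=O(t^{-\theta})$. For $s=\lceil\epsilon^{1-p}\rceil$ we get $e_s=O(\epsilon)$. Then \eqref{tele} and \eqref{bad} give $N(\epsilon)\le s+m+O(\epsilon^{1-p})$.
\end{proof}

\section{Worst-case instances}\label{sec4}

This section tests Theorem \ref{main} on three families of separable instances. All satisfy Assumptions 1 and 2. Each has objective
\[
f(y)=\|y\|^2-2y_1
\]
and feasible set $\{0\}$, so $\mu=1$, $y^*=0$ and $e(0)=1$. We start with $e_0\le2$. Then $\|y^t\|\le\sqrt2$ by \eqref{gap}, and bounds of the form $y_j\ge-2$ or $y_j\le2$ are never active. The first two families use the chain $y_i^2\le y_{i+1}$, a standard example in the theory of error bounds; see \cite{WPang,Sturm}.

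The first family attains the exponent $2^m-1$ from the starting point used in \cite{Li}.

\begin{proposition}\label{ex1}
Let $m\ge2$, $X=[-2,2]^m$, $g_i=y_i^2-y_{i+1}$ for $i<m$, and $g_m=y_m$. Then $d=m-1$ and \eqref{C} holds. For $\lambda^0=0$ there is $c>0$ such that
\[
\min\{\|y^t-y^*\|,\,e_t\}\ge c\,t^{-1/(2^m-1)}\qquad(t\ge1).
\]
Hence $N(\epsilon)$ has exact order $\epsilon^{-(2^m-1)}$ as $\epsilon\to0$.
\end{proposition}
\begin{proof}
We have $J_0=\{m\}$. Suppose $J_k=\{m-k,\dots,m\}$ with $k<m-1$. On $P_k$ we have $y_{m-k}\le0$, so $g_{m-k-1}\ge0$. Let $w\ge0$ satisfy $w^Tg\ge0$ on $P_k$, and let $i<m-k-1$. The variable $y_{i+1}$ ranges freely over $[-2,2]$ in $P_k$. The derivative of $w^Tg$ in this variable at the origin is $-w_i$, so $w_i=0$. Thus each round adds one index, and $d=m-1$. Condition \eqref{C} holds because $\cA=\emptyset$ and $\nabla g_i(0)\ne0$ for all $i$.

Along the iteration,
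\[
y_1=\frac1{1+\lambda_1},\qquad y_i=\frac{\lambda_{i-1}}{2(1+\lambda_i)}\quad(1<i<m),\qquad y_m=\frac{\lambda_{m-1}-\lambda_m}2.
\]
The first formula holds for every $\lambda\ge0$, so $\Lambda^*=\emptyset$. Put $T=t^{1/(2^m-1)}$. Theorem \ref{main}(d) gives $e_t=O(1/T)$.

By the formula for $y_m$ and \eqref{asc}, step $s$ changes $\lambda_{m-1}$ by at most $2\sqrt{\delta_s}$. Also $\sum_{2^k<s\le2^{k+1}}\sqrt{\delta_s}\le(2^ke_{2^k})^{1/2}$. Summing over these dyadic blocks gives
\[
\lambda_{m-1}^t=O\big(\sqrt{t/T}\big)=O\big(T^{2^{m-1}-1}\big).
\]
By \eqref{gap}, $(1+\lambda_i^t)(y_i^t)^2\le e_t$ for $i<m$. For $1<i<m$ this reads $(\lambda_{i-1}^t)^2\le4(1+\lambda_i^t)e_t$. Downward induction on $i$ gives $\lambda_i^t=O(T^{2^i-1})$ for $1\le i<m$. In particular $\lambda_1^t=O(T)$, so $y_1^t\ge c/T$. Finally, $e_t\ge(1+\lambda_1^t)(y_1^t)^2=y_1^t$.
\end{proof}

The second family attains the exponent $2^{d+1}$. The instance is fixed, and the starting point ranges over the set $\{e\le2\}$, on which Theorem \ref{main}(c) is uniform.

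\begin{proposition}\label{ex2}
Let $d\ge1$ and $X=[-2,2]^{d+2}$. Write $z=y_{d+1}$ and $v=y_{d+2}$, and let
\begin{gather*}
g_i=y_i^2-y_{i+1}\quad(i\le d),\\
g_{d+1}=z+v,\qquad g_{d+2}=z^2-z+v,\qquad g_{d+3}=-v.
\end{gather*}
This instance has singularity degree $d$. For every sufficiently small $\epsilon>0$ there is $\lambda^0\ge0$ with $e_0\le2$ and $N(\epsilon)\ge(4\epsilon)^{-2^{d+1}}/128$.
\end{proposition}
\begin{proof}
Here $J_0=\{d+1,d+3\}$. On $P_0$ we have $z\le0\le v$, so $g_d\ge0$ and $g_{d+2}\ge0$. Arguing as in Proposition \ref{ex1}, we get $J_k=\{d+1-k,\dots,d+3\}$ for $1\le k\le d$. So the degree is $d$.

For $R\ge2$, start from
\[
\lambda^0=(0,\dots,0,\ R^2-R,\ R^2,\ 2R^2-R).
\]
Then $e_0=1+R^2/(4(1+R^2))\le2$. With the convention $\lambda_0=2$, the iterates satisfy $y_i=\lambda_{i-1}/(2(1+\lambda_i))$ for $1\le i\le d$, and
\[
z=\frac{\lambda_d+\lambda_{d+2}-\lambda_{d+1}}{2(1+\lambda_{d+2})},\qquad v=\frac{\lambda_{d+3}-\lambda_{d+1}-\lambda_{d+2}}2.
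\]
Let $t\le R^2/32$. By the formula for $v$ and \eqref{asc}, the total movement of the last three multipliers in the first $t$ steps is at most $2\sum_{s\le t}\sqrt{\delta_s}\le2\sqrt{2t}\le R/2$. Hence
\[
z^t\ge\frac{R/2}{2(1+R^2+R/2)}\ge\frac1{8R}.
\]

Put $T=(2R)^{1/2^d}$ and $U_i=2T^{2^i-1}$. We claim that $\lambda_i\le U_i$ for $0\le i\le d$ throughout these steps. This holds at the start. Suppose a step gives $\lambda_i$ a positive value, where $1\le i\le d$. Then $y_i^2=y_{i+1}$ by \eqref{step}. If $i<d$, this means
\[
2\lambda_i(1+\lambda_i)^2=\lambda_{i-1}^2(1+\lambda_{i+1})\le2U_{i-1}^2U_{i+1}=2U_i^3.
\]
If $i=d$, it means $1+\lambda_d=\lambda_{d-1}/(2\sqrt z)\le U_{d-1}\sqrt{2R}=U_d$. In both cases $\lambda_i\le U_i$, which proves the claim.

It follows that $y_1^t\ge1/(1+2T)>1/(4T)$ for $0\le t\le R^2/32$. Choosing $R=(4\epsilon)^{-2^d}/2$ makes $1/(4T)=\epsilon$, and $N(\epsilon)\ge R^2/32$ is the stated bound.
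\end{proof}

Adding constraints $g_i\equiv-1$ preserves the degree and both lower bounds. So for $d\ge1$ the exponent in Theorem \ref{main}(c) is optimal when $m=d+1$ and when $m\ge d+3$. For $m=d+2$, the optimal exponent lies between $2^{d+1}-1$ and $2^{d+1}$.

The last instance shows that \eqref{C} cannot be dropped from Theorem \ref{main}(d). It also shows that, without Slater's condition, a statement about limit points of the multipliers can be vacuous even when dual solutions exist.

\begin{proposition}\label{ex3}
Let $X=[-2,2]^2\times[-2,0]^2$ and
\[
g_1=y_1+y_2,\quad g_2=-y_2,\quad g_3=y_1^2+y_3-2y_4,\quad g_4=y_1^2+y_4-2y_3.
\]
Then $(2,2,0,0)\in\Lambda^*$. Nevertheless, from $\lambda^0=0$ we have $\lambda_4^{4k+4}>4\lambda_4^{4k}>0$ for all $k\ge1$.
\end{proposition}
\begin{proof}
The inequality $g_3+g_4\le0$ forces $y_1=y_3=y_4=0$, and then $g_1,g_2\le0$ force $y_2=0$. At $\lambda=(2,2,0,0)$ we have $\ell(y,\lambda)=\|y\|^2$, so this point is in $\Lambda^*$.

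Along the iteration, $y_1=(2-\lambda_1)/(2(1+\lambda_3+\lambda_4))$ and $y_2=(\lambda_2-\lambda_1)/2$. The inequalities $\lambda_1,\lambda_2<2$ are preserved. Indeed, an update to $\lambda_1\ge2$ would give $g_1<0$, contrary to \eqref{step}, and an update of $\lambda_2$ gives $\lambda_2\in\{0,\lambda_1\}$. So $y_1>0$ at every step.

After an update of $\lambda_3$, the inequality $g_3\le0$ therefore forces $y_3<0$. Since $y_3$ minimizes $y_3^2+(\lambda_3-2\lambda_4)y_3$ on $[-2,0]$, we get $\lambda_3>2\lambda_4$. In the same way, $\lambda_4>2\lambda_3$ after an update of $\lambda_4$.
\end{proof}

\section{Conclusion}\label{sec5}

The primal iterates of the dual coordinate ascent method of \cite{Li} converge without Slater's condition, condition (C1) or separability. Slater's condition alone makes the convergence linear. Without it, the worst-case number of iterates with error above $\epsilon$ has order $\epsilon^{-(2^m-1)}$ in terms of the number of constraints $m\ge2$. In terms of the singularity degree $d\ge1$, and over starting points with bounded dual gap, it has order $\epsilon^{-2^{d+1}}$. The constants depend on the instance, and we have not made them explicit.

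Two questions remain open. The first is the exact exponent for $m=d+2$. The second concerns problems with $d\ge1$ that violate \eqref{C}. For these we bound the number of inaccurate iterates, but we do not know whether the dual gap always tends to zero.

\end{document}
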